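\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Kb}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
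\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\code}{\mathrm{code}}
\newcommand{\cor}{\mathrm{cor}}

\title{Training Over-Parameterized ReLU Networks is NP-Hard,\\ Even in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that training ReLU networks is NP-hard, under randomized reductions, even if the learner may choose any architecture and use polynomially more parameters than necessary. Given $N$ labeled points on the real line that are fitted exactly by a width-$6$ network with $N^{1/3+\epsilon}$ parameters, it is NP-hard to find a network with $N^{1/2-\epsilon}$ parameters that classifies $51\%$ of them correctly. The depth, width and weights of the learner's network are unrestricted. The exponent $1/2$ is optimal, since $\tilde{O}(\sqrt{N})$ parameters suffice to memorize the data. For high-dimensional inputs, we show that the problem stays NP-hard under every fixed polynomial over-parameterization, even when the data is fitted by a sparse network with one hidden layer.
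\end{abstract}

\section{Introduction}

Fitting a neural network to data has been known to be NP-hard for more than three decades \citep{judd,blum}. For ReLU networks, hardness holds with one hidden layer \citep{goel}, and even with two input coordinates \citep{froese,bertschinger}. In these results the learner must use a prescribed architecture, and the reductions rely on it having very few neurons to spare.

A standard objection is that nobody trains networks this way. One picks a network that is much larger and deeper than necessary, and the extra room may make optimization easy (see, e.g., \citealp{livni}). With enough room it certainly does: $N$ well-separated points on the line can be memorized by an explicit network with $\tilde{O}(\sqrt{N})$ parameters \citep{vardimem}. Such a network ignores any structure in the labels. The range of interest lies between the smallest network that fits the data and the size at which memorization takes over. Hardness in this range follows from cryptographic assumptions, but these are not known to follow from $\mathrm{NP}\neq\mathrm{RP}$. This leaves the following question:
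\begin{quote}
\emph{Is training still NP-hard if the learner may use any architecture, with polynomially more parameters than are needed to fit the data?}
\end{quote}

The study of how hardness depends on the learner's representation goes back to \citet{pittvaliant}, and for finite automata the question was answered by \citet{pittwarmuth}. For unrestricted models of computation, the strongest result we know of is due to \citet{hirahara}. It concerns programs and allows a sub-polynomial increase in size. Neural networks add a difficulty of their own, because a real weight can hold many bits and a deep network can read them.

We answer the question positively. The answer holds already for a single input coordinate and for data generated by a network of constant width.

\begin{theorem}[Informal]\label{thm:informal}
Fix a small $\epsilon>0$. Given $N$ labeled points in $[0,1]$, it is NP-hard under randomized reductions to distinguish between the following cases:
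\begin{enumerate}
\item A ReLU network of width $6$ with $N^{1/3+\epsilon}$ parameters fits all the points exactly.
\item Every ReLU network with $N^{1/2-\epsilon}$ parameters has accuracy at most $\frac12+o(1)$.
\end{enumerate}
\end{theorem}

The precise statement is Thm.~\ref{thm:main}. If $S$ parameters suffice for a perfect fit, it is thus hard to do noticeably better than guessing with $S^c$ parameters, for every $c<3/2$. Our datasets are well separated, so the hardness extends up to the memorization threshold of about $\sqrt{N}$ parameters, where the problem becomes easy.

When the input dimension may grow, the gap can be made larger. In Thm.~\ref{thm:high}, the first case has a network with one hidden layer and $N^\epsilon$ parameters, and the second case covers all networks with $W$ parameters and depth $L$ such that $WL\leq N^{1-\epsilon}$. This gives hardness with $S^c$ parameters for \emph{every} constant $c$.

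\subsection*{Related Work}

\paragraph{Hardness of training.}
\citet{linvitter} showed that finding a smallest consistent threshold network is NP-hard. For ReLU networks with one hidden layer, \citet{froese} proved NP-hardness with two inputs, and \citet{bertschinger} proved $\exists\reals$-completeness with two inputs and two outputs. \citet{lee} showed that exactly minimizing the number of neurons in a network with two hidden layers is NP-hard in every fixed dimension, including dimension one. Deeper prescribed architectures are studied by \citet{brand} and \citet{doronarad}. These results do not cover a learner that is free to choose both the depth and a polynomially larger size. Results that do cover such a learner assume cryptographic or average-case hardness \citep{kearns,klivans,daniely}. \citet{applebaum} identified obstacles to NP-hardness when the learner's output is not restricted at all.

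\paragraph{Secret sharing and sparse solutions.}
The closest work to ours is that of \citet{hirahara}, who proved that learning programs is NP-hard with a size gap of $n^{1/(\log\log n)^{O(1)}}$. We use his idea of secret-sharing the label and masking the shares with random keys, together with the linear secret sharing of \citet{karchmer}.

We also need a strong hardness result for sparse solutions of linear systems over $\F_2$, a problem equivalent to finding a nearest codeword. Almost-polynomial inapproximability is classical \citep{arora,dinur}. A fixed polynomial factor was obtained by \citet{openai}, and the use of a table of polynomial evaluations constrained through its power sums comes from that work. We combine it with the encoding of \citet{parvaresh}, as used by \citet{guruswami}, and with the squaring identity for syndromes of binary BCH codes \citep{macwilliams}. We need control of both ends of the gap, so we prove the required statement in full (Lemma~\ref{lem:sparse}). We make no priority claim for its consequences in coding theory.

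\paragraph{Bit extraction.}
Encoding a stack of bits in a Cantor set is due to \citet{siegelmann}. \citet{bartlett} and \citet{vardimem} use bit extraction to retrieve about $S^2$ stored bits with $S$ parameters. \citet{vardiwidth} keep a whole vector in a single neuron and process its coordinates one at a time at constant width. The width-$6$ network in our reduction uses these three techniques.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, use bold letters for vectors, and take logarithms in base $2$. The field with $q$ elements is $\F_q$, and $\oplus$ is addition in $\F_2$. We use the convention $0^0=1$. The notation $\tilde{O}(\cdot)$ suppresses logarithmic factors. A bit string is encoded as a real number by
\[
\code(u_1,\dots,u_\ell):=\sum_{j=1}^{\ell}2u_j3^{-j}\in[0,1)~,
\]
and the empty string has code $0$.

\subsubsection*{Neural Networks}

Let $\sigma(z)=\max\{0,z\}$. An \emph{architecture} is a directed acyclic graph with a single sink, whose sources are some of the input coordinates. Its other nodes are called units. A \emph{network} assigns a real weight to each edge and a real bias to each unit. Every unit computes the corresponding affine function of its predecessors, and every unit except the sink then applies $\sigma$. The \emph{number of parameters} is the number of edges plus the number of units. The \emph{depth} is the length of a longest path.

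A network of \emph{width $w$} consists of fully connected hidden layers of $w$ units each, followed by the output unit, with no skip connections. All its edges count as parameters, including those of weight zero.

\subsubsection*{Datasets and Reductions}

A dataset is a list $(\bx_1,y_1),\dots,(\bx_N,y_N)$ with rational inputs and labels in $\{0,1\}$. A network $\Ncal$ \emph{fits} it if $\Ncal(\bx_i)=y_i$ for all $i$. The \emph{accuracy} of $\Ncal$ is the fraction of indices with $\one[\Ncal(\bx_i)>1/2]=y_i$.

We say that distinguishing two cases is \emph{NP-hard under randomized reductions} if a randomized polynomial-time algorithm maps satisfiable Boolean formulas to the first case and unsatisfiable ones to the second, each with probability at least $0.9$. We reduce from satisfiability of quadratic equations over $\F_2$ in $n$ variables. This problem is NP-complete, since each NAND gate of a circuit is one such equation. By adding unused variables we may assume that $n$ exceeds any given constant.

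\section{Over-Parameterized Training is Hard in One Dimension}\label{sec:main}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1/12$. Given a dataset of $N$ points in $[0,1]$ with pairwise distances at least $N^{-10}$, it is NP-hard under randomized reductions to distinguish between the following cases:
\begin{enumerate}
\item The dataset is fitted by a network of width $6$ with at most $N^{1/3+\epsilon}$ parameters, all of which are rational numbers in $[-3,3]$ of polynomial bit length.
\item Every network with at most $N^{1/2-\epsilon}$ parameters, of any architecture and with arbitrary real weights, has accuracy at most $\frac12+N^{-\epsilon/4}$.
\end{enumerate}
\end{theorem}

We prove it in Appendix~\ref{app:main}. Below we outline the argument, discuss the two exponents, and derive the consequences for training algorithms.

\subsection{Proof Intuition}

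The reduction draws a large table of random keys. If the instance is satisfiable, a tiny part of the table suffices to compute every label. Otherwise, a network must store a number of bits that is close to the size of the whole table.

\subsubsection*{A Linear System With a Sparse Solution}

We first convert the instance into vectors $\bv_1,\dots,\bv_D,\bt$ over $\F_2$. If it is satisfiable, then $\bt$ is a sum of at most $D^\epsilon$ of the $\bv_i$. Otherwise, any such sum has more than $D^{1-\epsilon}$ terms.

To do this, we pack an entire assignment into one element $\zeta$ of an exponentially large field, and consider the rank-one $K\times K$ matrix $(\zeta^{i+j})$. By polynomial interpolation, this matrix is a sum of very few members of a fixed list of rank-one matrices, and the list is only slightly longer than $K$. Conversely, a sum of fewer than $K$ members is singular. If it is a Hankel matrix, its entries then obey a linear recurrence. A few more linear constraints force one of the characteristic roots of this recurrence to be a packed satisfying assignment.

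\subsubsection*{Hiding the Labels Behind Keys}

For a random vector $\br$, the label is $\inner{\bt,\br}$ and its $D$ \emph{shares} are $\inner{\bv_i,\br}$. Each example also has one of about $D^2$ addresses, and each address has two key bits per share. The example reveals every share masked by one of its two key bits, together with a random selector saying which key bit was used. The selectors prevent a network from adding up the relevant keys in advance.

In the unsatisfiable case, a second-moment calculation shows that a fixed classifier correlates with the label only with probability $\exp(-\Omega(D^{3-2\epsilon}))$ over the keys. Networks with $W\geq D$ parameters define only $2^{O(W^2)}$ classifiers on our domain. So $W$ must be close to $D^{3/2}$.

\subsubsection*{Packing the Example Into One Number}

The address, the selectors and the masked shares become the digits of a single real input. In the satisfiable case, the relevant keys take up $O(D^{2+\epsilon})$ bits, which we spread over $O(D)$ weights. A narrow network reads the address, selects one of these weights, and extracts the keys it needs. It then scans the rest of the input and adds up the unmasked shares. This takes $O(D^{1+\epsilon})$ layers. Sampling $N=D^3$ examples gives the theorem.

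\subsection{On the Number of Parameters}

The exponent $1/2$ cannot be increased. \citet{vardimem} show that any $N$ points in $[0,1]$ with binary labels and inverse-polynomial separation are fitted by a network of width $12$ and depth $\tilde{O}(\sqrt N)$. In one dimension, their construction amounts to rescaling and sorting the points and storing them in blocks, which takes polynomial time. Thus, unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm can always improve on memorization by a factor of $N^\epsilon$, even when an improvement by a factor of almost $N^{1/6}$ is available.

We do not know whether the exponent $1/3$ can be decreased. It is the limit of our construction. The narrow network needs about $D$ layers to read its input, and the number of keys in the whole table exceeds the number it stores by a factor of at most $D$. This yields a factor of at most $\sqrt{D}$ in the number of parameters.

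\subsection{Consequences for Training Algorithms}

\begin{corollary}\label{cor:training}
Let $1<c<3/2$, and assume $\mathrm{NP}\neq\mathrm{RP}$. Consider inputs that consist of a number $S$ and a one-dimensional dataset which is fitted by a width-$6$ network with at most $S$ parameters. No randomized polynomial-time algorithm outputs, on every such input and with probability at least $2/3$, a network with at most $S^c$ rational parameters that has accuracy at least $0.51$ or mean squared error at most $0.24$.
\end{corollary}

\begin{proof}
Choose $\epsilon\in(0,1/12)$ with $c(1/3+\epsilon)\leq 1/2-\epsilon$. Apply the reduction of Thm.~\ref{thm:main}, run the algorithm with $S=\lfloor N^{1/3+\epsilon}\rfloor$ for its polynomial time bound, and accept if its output meets the requirements. This can be checked in polynomial time. A satisfiable instance is accepted with probability at least $0.6$.

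In the second case of the theorem, no network $\Ncal$ of the allowed size has accuracy $0.51$ when $N$ is large. To bound its squared error, let $f=\int_0^1\one[\Ncal>\tau]\,d\tau$ be its output clipped to $[0,1]$. For $y\in\{0,1\}$,
\[
(y-\Ncal(x))^2\geq(y-f(x))^2\geq\frac14-2\int_0^1\left(y-\frac12\right)\left(\one[\Ncal(x)>\tau]-\frac12\right)d\tau~.
\]
Changing the threshold $\tau$ is the same as changing the output bias. Hence, for each $\tau$, the integrand has average at most $N^{-\epsilon/4}/2$ over the dataset. The mean squared error is therefore at least $1/4-N^{-\epsilon/4}>0.24$, and an unsatisfiable instance is accepted with probability at most $0.1$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

In particular, for every fixed $w\geq6$ it is hard to train fully connected networks of width $w$ with one input and one output, when the depth is part of the instance. For comparison with the error bound, the constant predictor $1/2$ has squared error $0.25$.

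\section{Arbitrary Polynomial Over-Parameterization in High Dimension}\label{sec:high}

In one dimension, the narrow network has to pass over all $D$ shares although it uses few of them. If each share has its own input coordinate, this cost disappears.

\begin{theorem}\label{thm:high}
Let $0<\epsilon<1/2$. Given a dataset of $N$ points in $\{0,1\}^N$, it is NP-hard under randomized reductions to distinguish between the following cases:
\begin{enumerate}
\item The dataset is fitted by a network with one hidden layer and at most $N^\epsilon$ parameters.
\item Every network with $W$ parameters and depth $L$, where $WL\leq N^{1-\epsilon}$, has accuracy at most $\frac12+N^{-\epsilon/3}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:high}. Since $L\leq W$, the second case covers all networks with at most $N^{(1-\epsilon)/2}$ parameters. Taking $\epsilon=1/(2c+1)$ shows that for every constant $c\geq1$, it is NP-hard to reach accuracy $0.51$ with $S^c$ parameters on data that is fitted with $S$ parameters.

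The two theorems hold for different reasons. In Thm.~\ref{thm:high}, the network in the first case is sparse, and a small network fails because it cannot look at enough coordinates. In Thm.~\ref{thm:main}, the learner's network is large enough to read its entire input, and it fails because it cannot store enough information.

\begin{remark}
Thm.~\ref{thm:high} does not show that improper learning is NP-hard, and it does not conflict with \citet{applebaum}. The dimension produced by the reduction grows with $c$, and Gaussian elimination finds a consistent hypothesis whose size is linear in the dimension. What is hard is finding a hypothesis that is polynomially smaller than the sample.
\end{remark}

\section{Discussion}

We showed that the NP-hardness of training ReLU networks survives a free choice of architecture, arbitrary real weights, and a polynomial excess of parameters. This holds for one-dimensional data generated by a network of width $6$, and it persists until the learner has almost enough parameters to memorize the data. In high dimension, no fixed polynomial excess removes the hardness.

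Several questions remain open. The main one is whether Corollary~\ref{cor:training} holds for $c\geq3/2$. Our reductions are also randomized, and we do not know how to make them deterministic. Finally, although our one-dimensional inputs are well separated, the narrow network reads about $N^{1/3}$ of their digits. It would be interesting to know whether the problem stays NP-hard for inputs with $O(\log N)$ digits.

\appendix

\section{Proofs from Sec.~\ref{sec:main}}\label{app:main}

\subsection{Sparse solutions of linear systems}

Given $\bv_1,\dots,\bv_D,\bt\in\F_2^k$, we call $I\subseteq[D]$ a \emph{solution} if $\sum_{i\in I}\bv_i=\bt$.

\begin{lemma}\label{lem:sparse}
Fix $0<\gamma<1/2$. There is a polynomial-time algorithm that maps a system of quadratic equations over $\F_2$ in $n$ variables, for $n$ large enough, to vectors $\bv_1,\dots,\bv_D,\bt\in\F_2^k$ with $D\geq n$ and $\bt\neq0$, such that:
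\begin{enumerate}
\item If the system is satisfiable, there is a solution of size at most $D^\gamma$.
\item Otherwise, there is no solution of size at most $D^{1-\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gcal$ be the family of subsets of $[n]$ of size at most $2$. For $\bb\in\F_2^n$ and $g\in\Gcal$, write $b_g=\prod_{i\in g}b_i$, so that $b_\emptyset=1$. Each equation of the system has the form $\sum_{g\in\phi}b_g=0$ for some $\phi\subseteq\Gcal$.

\paragraph{Parameters.}
Fix an integer $m$ with
\[
\frac{m+4}{m^2}\leq\gamma\qquad\text{and}\qquad\frac{m^2}{m^2+3m+4}>1-\gamma~,
\]
and assume $n\geq4m$. Let $h=n^m$ and $K=h^m$, and let $q$ be the least power of two larger than $2mhn$. Then $h\leq q\leq n^{m+2}$. Set $D=|\Gcal|\,q^{m+1}$. Since $|\Gcal|\leq n^2$, we have $n^{m^2}\leq D\leq n^{m^2+3m+4}$, and therefore
\begin{equation}\label{eq:sizes}
|\Gcal|\,q\leq n^{m+4}\leq D^\gamma\qquad\text{and}\qquad K=n^{m^2}>D^{1-\gamma}~.
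\end{equation}

Let $\Kb=\F_q(\xi)$ be an extension of $\F_q$ of degree $n$. It can be constructed in deterministic polynomial time \citep{shoup}. The elements $1,\xi,\dots,\xi^{n-1}$ form a basis of $\Kb$ over $\F_q$. For $p\in\F_q$, let $\Lambda_p\in\F_q[X]$ be the polynomial of degree less than $q$ that equals $1$ at $p$ and $0$ on the rest of $\F_q$. Every $F\in\F_q[X]$ of degree less than $q$ satisfies
\begin{equation}\label{eq:lagrange}
F(\xi)=\sum_{p\in\F_q}\Lambda_p(\xi)F(p)~.
\end{equation}
For $0\leq j<K$, let $j_0,\dots,j_{m-1}$ be its digits in base $h$, so that $j=\sum_e j_eh^e$. For $\bw=(w_0,\dots,w_{m-1})\in\F_q^m$, write $\bw^{[j]}=\prod_{e}w_e^{j_e}$.

\paragraph{The linear system.}
There is one unknown $u(g,p,\bw)\in\F_2$ for every $g\in\Gcal$, $p\in\F_q$ and $\bw\in\F_q^m$. Together they form a vector $\bu\in\F_2^D$. For each $g$, define a $K\times K$ matrix over $\Kb$ by
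\begin{equation}\label{eq:hankel}
H_g(i,j)=\sum_{p,\bw}u(g,p,\bw)\,\Lambda_p(\xi)\,\bw^{[i]}\bw^{[j]}~,\qquad 0\leq i,j<K~.
\end{equation}
For $0\leq s\leq2K-2$, let $\mu_g(s)$ be one fixed entry $H_g(i,j)$ with $i+j=s$. We impose the following constraints, for all $0\leq i,j<K$:
\begin{enumerate}
\item[(C1)] $H_g(i,j)=\mu_g(i+j)$ for every $g\in\Gcal$.
\item[(C2)] $\mu_g(2j)=\mu_g(j)^2$ for every $g\in\Gcal$.
\item[(C3)] $\mu_g(j+1)=\sum_{l=1}^n\xi^{l-1}\mu_{g\cup\{l\}}(j)$ for every $g$ with $|g|\leq1$.
\item[(C4)] $\sum_{g\in\phi}\mu_g(j)=0$ for every equation $\phi$ of the quadratic system.
\item[(C5)] $\mu_\emptyset(0)=1$.
\end{enumerate}
Squaring is $\F_2$-linear on $\Kb$. Hence, expanding the constraints in a basis of $\Kb$ over $\F_2$ gives a linear system $M\bu=\bt$ over $\F_2$, which can be written down in polynomial time. We let $\bv_1,\dots,\bv_D$ be the columns of $M$. By (C5), $\bt\neq0$.

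\paragraph{A satisfying assignment gives a sparse solution.}
Let $\bb$ satisfy the quadratic system, and let $\zeta=\sum_{l}b_l\xi^{l-1}$. For $0\leq e<m$, let $Q_e\in\F_q[X]$ be the polynomial of degree less than $n$ with $Q_e(\xi)=\zeta^{h^e}$. Set
\[
u(g,p,\bw)=b_g\cdot\one\left[\bw=(Q_0(p),\dots,Q_{m-1}(p))\right]~.
\]
This vector has at most $|\Gcal|\,q\leq D^\gamma$ nonzero entries. The polynomial $\prod_eQ_e^{i_e+j_e}$ has degree at most $2mhn<q$, so Eq.~(\ref{eq:lagrange}) gives
\[
H_g(i,j)=b_g\prod_eQ_e(\xi)^{i_e+j_e}=b_g\,\zeta^{i+j}~.
\]
Thus (C1) holds with $\mu_g(s)=b_g\zeta^s$. Constraint (C2) follows from $b_g^2=b_g$, and (C3) follows from $b_{g\cup\{l\}}=b_gb_l$. Constraints (C4) and (C5) are immediate.

\paragraph{A sparse solution gives a satisfying assignment.}
Suppose that $\bu$ satisfies (C1)--(C5) and has fewer than $K$ nonzero entries. By Eq.~(\ref{eq:sizes}), it suffices to show that the quadratic system is satisfiable.

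Fewer than $K$ vectors $\bw$ occur in the support of $\bu$. So there are $\pi_0,\dots,\pi_{K-1}\in\F_q$, not all zero, such that $\sum_i\pi_i\bw^{[i]}=0$ for each of them. By Eq.~(\ref{eq:hankel}) and (C1),
\begin{equation}\label{eq:recurrence}
\sum_{i=0}^{K-1}\pi_i\,\mu_g(i+j)=0\qquad\text{for all }g\in\Gcal\text{ and }0\leq j<K~.
\end{equation}
Let $P(Z)=\sum_i\pi_iZ^i$, and let $r\leq K-1$ be its degree. Let $\overline{\Kb}$ be an algebraic closure of $\Kb$. Define $\lambda_g:\overline{\Kb}[Z]\to\overline{\Kb}$ as the linear map that vanishes on all multiples of $P$ and satisfies $\lambda_g(Z^j)=\mu_g(j)$ for $j<r$. By Eq.~(\ref{eq:recurrence}) and induction, $\lambda_g(Z^j)=\mu_g(j)$ for all $j\leq r+K-1$, and in particular for all $j\leq2r$.

It follows that $\lambda_\emptyset(1)=1$, and that every $f\in\overline{\Kb}[Z]$ satisfies
\begin{align}
\lambda_g(f^2)&=\lambda_g(f)^2&&\text{for }g\in\Gcal~,\label{eq:square}\\
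\lambda_g(Zf)&=\sum_{l=1}^n\xi^{l-1}\lambda_{g\cup\{l\}}(f)&&\text{for }|g|\leq1~,\label{eq:shift}\\
\sum_{g\in\phi}\lambda_g(f)&=0&&\text{for every equation }\phi~.\label{eq:equations}
\end{align}
Indeed, no term changes when $f$ is reduced modulo $P$, so we may assume $f=\sum_{j<r}f_jZ^j$. Then $f^2=\sum_jf_j^2Z^{2j}$, and the three identities follow from (C2), (C3) and (C4), respectively.

If $f$ vanishes at all roots of $P$, then $P$ divides $f^{2^s}$ for some $s$. By Eq.~(\ref{eq:square}), $\lambda_g(f)^{2^s}=\lambda_g(f^{2^s})=0$. Hence $\lambda_g(f)$ depends only on the values of $f$ at the roots of $P$.

For each distinct root $\zeta$ of $P$, choose a polynomial $\delta_\zeta$ that equals $1$ at $\zeta$ and $0$ at the other roots. Since $\sum_\zeta\lambda_\emptyset(\delta_\zeta)=\lambda_\emptyset(1)=1$, there is a root $\zeta$ with $\lambda_\emptyset(\delta_\zeta)\neq0$. Fix this root, and put $\nu_g=\lambda_g(\delta_\zeta)$. The polynomials $\delta_\zeta^2$ and $\delta_\zeta$ agree at all roots, so Eq.~(\ref{eq:square}) gives $\nu_g^2=\nu_g$. Thus $\nu_g\in\F_2$ for all $g$, and $\nu_\emptyset=1$.

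Define $b_l=\nu_{\{l\}}$. The polynomials $Z\delta_\zeta$ and $\zeta\delta_\zeta$ also agree at all roots. Applying Eq.~(\ref{eq:shift}) to $f=\delta_\zeta$, first with $g=\emptyset$ and then with $g=\{i\}$, we get
\[
\zeta=\sum_{l=1}^nb_l\,\xi^{l-1}\qquad\text{and}\qquad b_i\,\zeta=\sum_{l=1}^n\nu_{\{i,l\}}\,\xi^{l-1}~.
\]
Comparing coefficients in the basis $1,\xi,\dots,\xi^{n-1}$ shows that $\nu_{\{i,l\}}=b_ib_l$. So $\nu_g=b_g$ for all $g\in\Gcal$. Finally, Eq.~(\ref{eq:equations}) with $f=\delta_\zeta$ says that $\bb$ satisfies every equation of the system.
\end{proof}

\subsection{Masking the shares}\label{app:mask}

Fix $\bv_1,\dots,\bv_D,\bt\in\F_2^k$ with $D\geq2$ and $\bt\neq0$, and let $a=\lceil\log D\rceil$. An \emph{address} is a pair $(\alpha,\beta)\in\{0,\dots,2^a-1\}^2$. There are $B=4^a\geq D^2$ addresses. A \emph{key table} $\kappa$ consists of a bit $\kappa^{\alpha,\beta}_{i,z}$ for every address, every $i\in[D]$ and every $z\in\{0,1\}$.

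Given $\kappa$, we define a distribution $\Dcal_\kappa$ over examples $(x,y)$. Draw an address $(\alpha,\beta)$, a vector $\br\in\F_2^k$ and selectors $\bz\in\{0,1\}^D$, uniformly and independently. Set
\[
y=\inner{\bt,\br}~,\qquad c_i=\inner{\bv_i,\br}\oplus\kappa^{\alpha,\beta}_{i,z_i}~,\qquad x=\code(\alpha,\beta,z_1,c_1,\dots,z_D,c_D)~.
\]
Here $\alpha$ and $\beta$ are written with $a$ bits each, most significant bit first. The input $x$ lies in the set $\Xcal$ of codes of strings of length $2a+2D$. For $f:\Xcal\to\{\pm1\}$, let
\[
\cor_\kappa(f)=\E_{(x,y)\sim\Dcal_\kappa}\left[(-1)^yf(x)\right]~.
\]

\begin{lemma}\label{lem:keys}
Suppose that every solution has size at least $K$, and let $\eta\in(0,1)$ satisfy $\eta^{-2}2^{-K}\leq1$. For every fixed $f:\Xcal\to\{\pm1\}$ and a uniformly random key table,
\[
\Pr_\kappa\left[\cor_\kappa(f)>2\eta\right]\leq2^B\left(\eta^{-2}2^{-K}\right)^{\eta B}~.
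\]
\end{lemma}

\begin{proof}
Fix an address and omit it from the notation. Then $f$ is a function of $(\bz,\bc)$. For each $\bz$, consider its Fourier expansion in $\bc$:
\[
f(\bz,\bc)=\sum_{I\subseteq[D]}\hat f_\bz(I)(-1)^{\sum_{i\in I}c_i}~,\qquad\text{where}\quad\sum_I\hat f_\bz(I)^2=1~.
\]
Let $A$ be the expectation of $(-1)^yf(x)$ conditioned on this address, and let $\Ical$ be the family of all solutions. The expectation of $(-1)^{\inner{\bt+\sum_{i\in I}\bv_i,\br}}$ over $\br$ is $1$ if $I\in\Ical$, and $0$ otherwise. Hence
\[
A=\sum_{I\in\Ical}\E_\bz\left[\hat f_\bz(I)(-1)^{\sum_{i\in I}\kappa_{i,z_i}}\right]~.
\]
As functions of $\kappa$, the signs corresponding to $(I,\bz)$ and $(I',\bz')$ are orthogonal unless $I=I'$ and $\bz,\bz'$ agree on $I$. Taking $\bz'$ to be an independent copy of $\bz$, we get
\begin{align*}
\E_\kappa\left[A^2\right]&=\sum_{I\in\Ical}\E_{\bz,\bz'}\left[\hat f_\bz(I)\hat f_{\bz'}(I)\,\one[\bz_I=\bz'_I]\right]\\
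&\leq\sum_{I\in\Ical}\E_{\bz,\bz'}\left[\frac{\hat f_\bz(I)^2+\hat f_{\bz'}(I)^2}{2}\,\one[\bz_I=\bz'_I]\right]
=\sum_{I\in\Ical}2^{-|I|}\,\E_\bz\left[\hat f_\bz(I)^2\right]\leq2^{-K}~.
\end{align*}
Call the address \emph{bad} if $|A|>\eta$. By Markov's inequality, this has probability at most $\eta^{-2}2^{-K}$. Different addresses use disjoint sets of keys, so these events are independent.

The correlation $\cor_\kappa(f)$ is the average of $A$ over all addresses, and $|A|\leq1$. If it exceeds $2\eta$, then more than $\eta B$ addresses are bad. A union bound over the at most $2^B$ choices for the set of bad addresses proves the lemma.
\end{proof}

\subsection{Construction of the narrow network}

\begin{lemma}\label{lem:network}
Suppose that there is a solution $I$ of size $\theta$. For every key table $\kappa$ there is a network $\Ncal$ of width $6$ and depth $O(D\theta)$ such that $\Ncal(x)=y$ for all $(x,y)$ in the support of $\Dcal_\kappa$. Its parameters are rational numbers in $[-3,3]$ with $O(D\theta)$ bits each.
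\end{lemma}

\begin{proof}
We describe a program with six nonnegative registers $X,T,R,J,U,V$. An instruction replaces one register by $\sigma$ applied to an affine function of the registers. This is one layer of width $6$, because $\sigma$ leaves the other five registers unchanged. We omit $\sigma$ when its argument is clearly nonnegative. The first layer sets $X=x$ and sets the other registers to $0$.

The program uses three subroutines.
\begin{itemize}
\item $\textsc{pop}(Y)$, where $Y\in\{X,T,R\}$ holds the code of a nonempty string:
\[
V\gets\sigma(2-3Y)~,\qquad V\gets\sigma(1-V)~,\qquad Y\gets\sigma(3Y-2V)~.
\]
If the first bit of the string is $1$ then $Y\geq2/3$, and otherwise $Y<1/3$. So afterwards $V$ holds the first bit, and $Y$ holds the code of the remaining string.

\item $\textsc{read}$: Set $J\gets0$. Repeat $a$ times the pair $\textsc{pop}(X)$, $J\gets2J+V$. Then set $J\gets J+1$. If the next $a$ input bits represent the integer $j$, this consumes them and leaves $J=j+1$.

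\item $\textsc{tick}$:
\[
U\gets\sigma(J-1)~,\qquad U\gets\sigma(2U-J+1)~,\qquad J\gets\sigma(J-1)~.
\]
This sets $U=|J-1|$ and then decreases $J$ by one, stopping at zero. Number the calls that follow a $\textsc{read}$ by $\tau=0,1,\dots$. After call $\tau$, we have $U=0$ if $\tau=j$, and $U\geq1$ otherwise.
\end{itemize}

The \emph{record} of an address $(\alpha,\beta)$ is the string of $2\theta$ bits that lists $\kappa^{\alpha,\beta}_{i,0},\kappa^{\alpha,\beta}_{i,1}$ for $i\in I$ in increasing order. Let $\omega_\alpha\in[0,1)$ be the code of the concatenated records of $(\alpha,0),\dots,(\alpha,2^a-1)$. The program has three stages.

\paragraph{Selecting a row.}
Call $\textsc{read}$, which consumes $\alpha$. For $\tau=0,\dots,2^a-1$, execute
\[
\textsc{tick}~,\qquad U\gets\sigma(1-U)~,\qquad T\gets T+\omega_\tau U~.
\]
At the end of this stage, $T=\omega_\alpha$.

\paragraph{Selecting a record.}
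Call $\textsc{read}$, which consumes $\beta$. For $\tau=0,\dots,2^a-1$, call $\textsc{tick}$, and then for $s=1,\dots,2\theta$ execute
\[
\textsc{pop}(T)~,\qquad V\gets\sigma(V-U)~,\qquad R\gets R+2\cdot3^{-s}V~.
\]
Only the round $\tau=\beta$ changes $R$. At the end of this stage, $R$ is the code of the record of $(\alpha,\beta)$, and $T=0$.

\paragraph{Adding the shares.}
Go over $i=1,\dots,D$. If $i\notin I$, call $\textsc{pop}(X)$ twice. If $i\in I$, execute
\begin{align*}
&\textsc{pop}(X)~,\quad J\gets V~,\\
&\textsc{pop}(R)~,\quad U\gets\sigma(V-J)~,\\
&\textsc{pop}(R)~,\quad V\gets\sigma(V+J-1)~,\quad U\gets U+V~,\\
&\textsc{pop}(X)~.
\end{align*}
The first line sets $J=z_i$. The next two lines set $U=\kappa^{\alpha,\beta}_{i,z_i}$, and the last one sets $V=c_i$. Then execute
\[
J\gets\sigma(T-U)~,\quad T\gets\sigma(2J-T+U)~,\quad J\gets\sigma(T-V)~,\quad T\gets\sigma(2J-T+V)~.
\]
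This replaces the bit $T$ by $\big||T-U|-V\big|=T\oplus U\oplus V=T\oplus\inner{\bv_i,\br}$.

\medskip
The output unit returns $T$, which equals $\bigoplus_{i\in I}\inner{\bv_i,\br}=\inner{\bt,\br}=y$. Since $2^a<2D$ and $\theta\geq1$, the program has $O(D\theta)$ instructions. Each coefficient is an integer in $[-3,3]$, one of the numbers $2\cdot3^{-s}$, or one of the numbers $\omega_\tau$.
\end{proof}

\subsection{Counting classifiers}

The next lemma follows the argument of \citet{goldberg}. It uses the theorem of \citet{warren}, in the form given in their paper: $M\geq W$ real polynomials of degree at most $\Delta$ in $W$ variables realize at most $(8e\Delta M/W)^W$ sign vectors in $\{-1,0,1\}^M$.

\begin{lemma}\label{lem:count}
Let $\Xcal\subset\reals$ be finite and nonempty, and let $W$ be a positive integer. As $\Ncal$ ranges over all networks with one input and at most $W$ parameters, the number of functions $x\mapsto\one[\Ncal(x)>1/2]$ on $\Xcal$ is at most $2^{O(W^2+W\log|\Xcal|)}$.
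\end{lemma}

\begin{proof}
An architecture has at most $W+1$ nodes, so there are $2^{O(W^2)}$ architectures. Fix one of them.

Take a point $x\in\Xcal$, and replace each ReLU either by the identity or by zero. The affine function computed at each unit becomes a polynomial of degree at most $W$ in the parameters. For the output unit, subtract $1/2$ from this polynomial. Over all points, replacements and units, we obtain at most $M=W2^W|\Xcal|$ polynomials.

The signs of these polynomials determine the classifier on $\Xcal$. Indeed, going over the units in topological order, the signs found so far tell us which polynomial is the true input of the next unit. By Warren's theorem, the architecture gives at most $(8eM)^W$ classifiers.
\end{proof}

\subsection{The entire reduction}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
We describe the dataset and then analyze the two cases. All asymptotic statements refer to $D\to\infty$ with $\epsilon$ fixed. Since $D\geq n$, we may take $D$ as large as needed.

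\subsubsection*{The Dataset}

Apply Lemma~\ref{lem:sparse} with $\gamma=\epsilon$. Draw a uniformly random key table $\kappa$, and output $N=D^3$ independent examples from $\Dcal_\kappa$. This takes polynomial time.

To check the separation, let $s=2\lceil3\log N\rceil$. At least half of the first $s$ bits of an example are address bits or selectors, which are uniform and independent. So two examples agree on their first $s$ bits with probability at most $N^{-3}$. If they disagree, their codes differ by at least $3^{-s}$, which is at least $N^{-10}$ for large $N$. The required separation therefore holds with probability at least $1-1/N$.

\subsubsection*{Satisfiable Instances}

There is a solution of size at most $D^\epsilon$. By Lemma~\ref{lem:network}, the dataset is fitted by a network of width $6$ whose parameters have the required form. Their number is $O(D^{1+\epsilon})$, which is at most $D^{1+3\epsilon}=N^{1/3+\epsilon}$ for large $D$.

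\subsubsection*{Unsatisfiable Instances}

Every solution has size at least $K:=D^{1-\epsilon}$. Let $\eta=D^{-\epsilon}$. Let $\Hcal$ be the set of functions $x\mapsto(-1)^{\one[\Ncal(x)>1/2]}$ on $\Xcal$, where $\Ncal$ has at most $N^{1/2-\epsilon}=D^{3/2-3\epsilon}$ parameters. This set does not depend on $\kappa$. We have $\log|\Xcal|=O(D)$ and $3/2-3\epsilon>1$, so Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:class}
\log|\Hcal|=O\left(D^{3-6\epsilon}\right)~.
\end{equation}

Since $\eta K=D^{1-2\epsilon}\to\infty$, for large $D$ the logarithm of the bound in Lemma~\ref{lem:keys} is
\[
B+\eta B\left(2\log(1/\eta)-K\right)\leq-\frac{\eta BK}{2}\leq-\frac{D^{3-2\epsilon}}{2}~.
\]
By Eq.~(\ref{eq:class}) and a union bound, with probability $1-o(1)$ over $\kappa$, every $f\in\Hcal$ has $\cor_\kappa(f)\leq2\eta$.

Fix such a key table. By Hoeffding's inequality, each $f\in\Hcal$ satisfies
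\[
\Pr\left[\frac1N\sum_{j=1}^N(-1)^{y_j}f(x_j)>3\eta\right]\leq\exp\left(-\frac{\eta^2N}{2}\right)=\exp\left(-\frac{D^{3-2\epsilon}}{2}\right)~.
\]
By a second union bound, with probability $1-o(1)$ this event occurs for no $f\in\Hcal$. Every network with at most $N^{1/2-\epsilon}$ parameters then has accuracy at most
\[
\frac{1+3\eta}{2}=\frac12+\frac32N^{-\epsilon/3}\leq\frac12+N^{-\epsilon/4}~.\qedhere
\]
\end{proof}

\section{Proofs from Sec.~\ref{sec:high}}\label{app:high}

We use two known bounds. First, for a fixed ReLU architecture with $W$ parameters and depth $L$, the thresholded outputs form a class of VC dimension $O(WL\log W)$ \citep{bartlett}. Second, consider a class of VC dimension $V$ and $N$ independent examples. The probability that the empirical and true accuracies of some classifier differ by at least $\eta$ is at most $4(2N+1)^V\exp(-\eta^2N/8)$. This is the Vapnik--Chervonenkis inequality combined with Sauer's lemma \citep{anthony}.

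\begin{proof}[Proof of Thm.~\ref{thm:high}]
Apply Lemma~\ref{lem:sparse} with $\gamma=\epsilon/3$. Output $N=D$ independent examples, each obtained from a uniformly random $\br\in\F_2^k$ by
\[
\bx=\left(\inner{\bv_1,\br},\dots,\inner{\bv_D,\br}\right)\in\{0,1\}^D~,\qquad y=\inner{\bt,\br}~.
\]

Suppose that the instance is satisfiable, and let $I$ be a solution of size $\theta\leq N^{\epsilon/3}$. Then $y$ is the parity of the integer $s=\sum_{i\in I}x_i$. For $s\in\{0,\dots,\theta\}$, this parity equals
\[
\sigma(s)+2\sum_{j=1}^{\theta-1}(-1)^j\sigma(s-j)~.
\]
This is a network with one hidden layer and $(\theta+1)^2$ parameters, which is at most $N^\epsilon$ for large $N$.

Now suppose that the instance is unsatisfiable, and consider a network with $WL\leq N^{1-\epsilon}$. It depends on at most $W\leq D^{1-\gamma}$ input coordinates. The Fourier expansion of its classifier on $\{0,1\}^D$ therefore involves only sets $I$ with $|I|\leq D^{1-\gamma}$. None of these sets is a solution, so each satisfies $\E\big[(-1)^{y+\sum_{i\in I}x_i}\big]=0$. The true accuracy of the network is thus exactly $1/2$.

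An architecture is specified by its list of edges, so there are $2^{O(N^{1-\epsilon}\log N)}$ architectures with $WL\leq N^{1-\epsilon}$. Each has VC dimension $O(N^{1-\epsilon}\log N)$. Take $\eta=N^{-\epsilon/3}$. The probability that some such network has accuracy above $1/2+\eta$ on the dataset is at most
\[
2^{O\left(N^{1-\epsilon}\log^2N\right)}\cdot\exp\left(-\frac{N^{1-2\epsilon/3}}{8}\right)=o(1)~.\qedhere
\]
\end{proof}

\end{document}
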